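# Multi-Task Learning with Attainable Preferences: Existence Thresholds for Exact Pareto Optima of Smooth, Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference-based Multi-Task Learning (MTL) seeks an Exact Pareto Optimal (EPO) solution: a Pareto optimal model whose task losses are inversely proportional to the user's priorities. Many algorithms search for this solution, but it need not exist. We ask how many preferences a single problem can meet. We consider $m$ non-negative, smooth, strongly convex losses with a common condition number $\kappa$, no common zero, and any number of parameters, and we find three thresholds for large $m$. Below each threshold every problem fails for most preferences, and above it some problem succeeds for most. For priorities drawn log-uniformly from a fixed range $[1,B]$, EPO solutions appear at $\kappa\asymp m$. When $1\ll\kappa\ll m$, the largest possible fraction of these preferences that have one is $((2e+o(1))\kappa/(m\log B))^m$. In the same model, Pareto optimal solutions within a small fixed non-uniformity of the preference appear already at $\kappa\asymp\sqrt m$, but Chebyshev scalarization misses them as long as $\kappa=o(m)$. For preferences drawn uniformly from the simplex, EPO solutions appear at $\kappa\asymp m^{3/2}$.

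## 1. Introduction

Multi-Task Learning (MTL) fits one model to several tasks at once. When the tasks compete, no model is best for all of them, and training has to settle on a point of the *Pareto front* (Sener & Koltun, 2018).

Mahapatra & Rajan (2020) proposed a way for the user to choose that point. The user assigns a priority $r_j>0$ to each loss $l_j$, and their algorithm, EPO Search, looks for a Pareto optimal model with $r_1l_1=\dots=r_ml_m$. If there is none, the stated aim is the Pareto optimal model of least *non-uniformity*, a KL divergence that measures how unequal the weighted losses are.

For two convex tasks the first case is easy to picture. If each loss can be driven to zero, the front joins the two axes and crosses every preference ray. With more tasks, a ray can pass beside the front. One might hope that a model with enough parameters makes this exceptional. We therefore ask: **what fraction of preferences can one problem meet, exactly or approximately?**

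We answer this for non-negative, smooth, strongly convex losses with a common condition number $\kappa$ and no common zero. Our upper bounds hold for every such problem, however many parameters it has. Our contributions are:

- For priorities that are log-uniform on $[1,B]$, we bound the probability that an EPO solution exists (Theorem 1) and give a matching example (Theorem 4 and Corollary 1). As $m\to\infty$:
  - for fixed $B$, the threshold is $\kappa\asymp m$;
  - for fixed $B$ and $1\ll\kappa\ll m$, the best possible probability is $((2e+o(1))\kappa/(m\log B))^m$;
  - for $B\to1$ and $\kappa\to\infty$, the threshold is sharp and lies at $\kappa=\frac14m\log B$.
- For preferences that are uniform on the simplex, we show that the threshold is $\kappa\asymp m^{3/2}$ (Theorem 2 and Corollary 1).
- For log-uniform priorities with fixed $B$, we show that the threshold for reaching a small fixed non-uniformity is $\kappa\asymp\sqrt m$ (Theorems 3 and 5). When $\kappa=o(\sqrt m)$, no Pareto optimal solution is asymptotically closer to a typical preference than a model with equal losses. The same is true of the Chebyshev solution for all $\kappa=o(m)$.

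## 2. Related Work

Algorithms for preference-specific solutions have developed considerably since EPO Search, e.g., (Mahapatra & Rajan, 2021; Momma et al., 2022; Chen et al., 2024). Park et al. (2025) call a preference *Pareto feasible* if it has an EPO solution, and show that this solution then solves the weighted min-max problem. Jiang et al. (2026) assume that all objectives are active at the min-max solution for every ray in a truncated simplex, and give sufficient conditions for this. These works are the closest to ours. They study what can be done when the ray meets the front, whereas we bound how often it can.

In evolutionary optimization it is known that many reference directions miss fronts of particular shapes, such as the inverted simplex (Ishibuchi et al., 2017). For strongly convex problems, Hamada et al. (2019) study the topology of the Pareto set, and Roy et al. (2023) study its parametrization by weights. A related phenomenon is support vector proliferation, in which all constraints become active for random high-dimensional data (Hsu et al., 2021). There the problem is random, while here it is arbitrary and only the preference is random. We know of no earlier bound of this kind that holds for all problems of a given condition number.

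Several of our tools are borrowed. Combining a monotone change of variables with a determinant inequality is familiar from transport proofs such as that of Barthe (1998). We also use leave-one-out stability (Bousquet & Elisseeff, 2002), sample compression (Littlestone & Warmuth, 1986) and a variant of Maurey's sparsification (Pisier, 1981). Feldman (2016) uses convex functions that take prescribed values on a spherical code, as we do in section 5.2.

## 3. Preliminaries

A **problem** consists of $m\ge2$ losses $l_j:\mathbb R^n\to\mathbb R_+$, where $n$ is arbitrary. Each loss is $1$-strongly convex and has a $\kappa$-Lipschitz gradient $g_j$. We assume that no $\theta$ makes all the losses zero, since such a point would meet every preference trivially. The class of these problems is $\mathcal F_{m,\kappa}$.

A linear change of parameters leaves the front unchanged. Our results therefore also cover losses with $Q\preceq\nabla^2l_j\preceq\kappa Q$ for a common matrix $Q\succ0$. Thus $\kappa$ measures how much the curvature varies between tasks and between points, and it can be small even if $Q$ is ill-conditioned.

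Since $0\le l_j(\theta-g_j/\kappa)\le l_j(\theta)-\|g_j\|^2/(2\kappa)$, we have the first inequality below. Substituting it in the quadratic upper bound for $l_j$ gives the second:
$$\|g_j\|^2\le2\kappa\,l_j,\qquad\Big|\sqrt{l_j(\theta)}-\sqrt{l_j(\theta')}\Big|\le\sqrt{\kappa/2}\,\|\theta-\theta'\|.\tag{1}$$

We write $\mathcal S^m$ for the probability simplex. Square roots, logarithms and inverses of vectors are taken element-wise.

### 3.1. Scalarizations

For $b\in\mathbb R^m_+\setminus\{0\}$, let $|b|=\sum_jb_j$ and let $\theta(b)$ minimize $b^Tl$. For strongly convex losses, local and global Pareto optimality coincide, and the Pareto set $\mathcal P$ consists exactly of the points $\theta(b)$ (Miettinen, 1998). Strong convexity also gives, for every $\theta$,
$$\|\theta(b)-\theta\|\le\frac1{|b|}\Big\|\sum_jb_jg_j(\theta)\Big\|.\tag{2}$$

For a preference $r>0$, the **Chebyshev solution** $\theta^r$ is the unique minimizer of $\max_jr_jl_j$. Let $\lambda>0$ be the minimum value, and let $J^*=\{j\mid r_jl_j(\theta^r)=\lambda\}$ be the set of **tight** tasks. Optimality means that some $\beta\in\mathcal S^m$ supported on $J^*$ satisfies
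$$\sum_j\beta_jr_jg_j(\theta^r)=0.\tag{3}$$
Hence $\theta^r\in\mathcal P$, and $\theta^r$ is also the Chebyshev solution of the tasks in $J^*$ alone.

### 3.2. Problem Statement

Following Mahapatra & Rajan (2020), the EPO set and the non-uniformity are
$$\mathcal P_r=\{\theta\in\mathcal P\mid r_1l_1(\theta)=\dots=r_ml_m(\theta)\},\qquad\mu_r(l)=\sum_j\hat l_j\log(m\hat l_j),$$
where $\hat l_j=r_jl_j/\sum_ir_il_i$. We call $r$ **exact** if $\mathcal P_r\neq\emptyset$. The following criterion is known (cf. Park et al., 2025).

**Claim 1.** *A preference is exact if and only if $J^*=[m]$.*

Indeed, if $J^*=[m]$ then $\theta^r\in\mathcal P_r$. Conversely, any other point with equal weighted losses is strictly dominated by $\theta^r$.

We use two models of a typical preference.

- In the **box model**, the $\log r_j$ are independent and uniform on $[0,\delta]$, where $\delta=\log B>0$. The probability that $r$ is exact is $p_B(l)$.
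- In the **simplex model**, $r$ is uniform on $\mathcal S^m$. The probability that $r$ is exact is $p_{\mathcal S}(l)$.

We want to determine $p_B^*$ and $p^*_{\mathcal S}$, the suprema of these probabilities over $l\in\mathcal F_{m,\kappa}$. We also want to know how small $\min_{\theta\in\mathcal P}\mu_r(l(\theta))$ can typically be.

**Limitations of dimension counting.** If $n<m-1$, almost no preference is exact. Once $n\ge m-1$, however, the front can have full dimension, and neither its dimension nor its topology says how many rays it meets.

## 4. Limits on Exact Pareto Optimality

This section gives bounds that hold for every problem, and section 5 gives problems that match them. Appendix A contains the complete proofs.

### 4.1. Priorities of Bounded Spread

For $a>0$ define
$$I(a)=\sup_{t>0}\Big\{\log\frac t{1-e^{-t}}-ta\Big\}.$$
This function is continuous, and it is positive exactly when $a<1/2$. By Cramér's theorem (Dembo & Zeitouni, 1998), independent uniform variables $U_j$ on $[0,1]$ satisfy
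$$\tfrac1m\log\Pr(U_1+\dots+U_m<am)\to-I(a).\tag{4}$$

**Theorem 1.** *Let $a=2\kappa/(m\log B)$. Every $l\in\mathcal F_{m,\kappa}$ satisfies*
$$p_B(l)\le2m^3B^2\,e^{-mI(a(1+1/m))}\le6m^3B^2\Big(\frac{2e\kappa}{m\log B}\Big)^m.\tag{5}$$

*Proof Sketch.* We parametrize the exact preferences by scalarization weights. The inverse priorities are then the gradient of a concave function, and (1) bounds the diagonal of its Hessian. Adding a suitable increasing function of each log-priority to the corresponding weight gives an injective map. A determinant inequality bounds its Jacobian from below, and integrating an exponential over its image gives (5).

Comparing (4) with (5), the exact preferences in the box are, at the exponential scale, no more numerous than those with $\sum_j\log r_j\le2\kappa$. The budget $2\kappa$ is shared by all the tasks and does not grow with the number of parameters. For example, with $100$ tasks, $\kappa=2$ and priorities in $[1,2]$, the bound is below $10^{-70}$.

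### 4.2. Preferences Drawn from the Simplex

Let $\theta^{-j}$ and $\lambda^{-j}$ be the Chebyshev solution and value when task $j$ is removed. Define the *entry priority*
$$t_j=\lambda^{-j}/l_j(\theta^{-j})\in[0,\infty].$$
It does not depend on $r_j$.

**Lemma 1.** *If $r_j<t_j$ for some $j$, then $r$ is not exact. Moreover, for every $r$, all but at most $6\kappa^{2/3}$ tasks satisfy $t_j\ge r_j/(11\kappa^{2/3})$.*

In the simplex model the lowest priority is about $1/m$ times a typical one, and it falls on a random task. This leads to the next bound.

**Theorem 2.** *Every $l\in\mathcal F_{m,\kappa}$ satisfies $p_{\mathcal S}(l)\le17\kappa^{2/3}/m$.*

### 4.3. Approximate Uniformity

We now ask whether a preference that is not exact can still be nearly met. Fix $B$ in the box model, and put
$$\mu_B=\mathbb E[X\log X]>0,\qquad X=r_1/\mathbb Er_1.$$
As $m\to\infty$, this is the non-uniformity of a model that ignores the preference and has equal losses.

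**Theorem 3.** *Fix $B>1$ and $\gamma>0$, and draw $r$ from the box model. The following hold with probability tending to $1$ as $m\to\infty$, uniformly over $l\in\mathcal F_{m,\kappa}$.*

*(a) If $\kappa=o(m)$, then $|J^*|\le6\sqrt{\kappa m/\log B}$ and $\mu_r(l(\theta^r))\ge\mu_B-\gamma$.*

*(b) If $\kappa=o(\sqrt m)$, then $\mu_r(l(\theta))\ge\mu_B-\gamma$ for every $\theta\in\mathcal P$.*

*Proof Sketch.* A fixed loss vector has non-uniformity below $\mu_B-\gamma$ with exponentially small probability. It therefore suffices to reduce to $e^{o(m)}$ candidates. In (a), Theorem 1 shows that few tasks are tight, and these tasks determine $\theta^r$. In (b), we round the scalarization weights at random.

## 5. Synthetic Problems

### 5.1. Achieving Exactness

For $\kappa>1$, consider the following quadratic losses on the hyperplane $\{\theta\in\mathbb R^m\mid\sum_i\theta_i=0\}$:
$$l_j(\theta)=\tfrac12\|\theta\|^2+\tfrac{\kappa-1}2(1-\theta_j)^2,\qquad j\in[m].\tag{6}$$
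They form a problem in $\mathcal F_{m,\kappa}$ with $n=m-1$.

**Theorem 4.** *A preference $r$ is exact for problem (6) if either of the following holds:*
$$\sum_j\log\frac{r_j}{r_{\min}}<2(\kappa-1)\Big(1-5\log\frac{r_{\max}}{r_{\min}}\Big),\tag{7a}$$
$$\kappa-1>\max\Big\{2\sum_j\frac{r_{\max}}{r_j},\ \sum_j\sqrt{\frac{2r_j}{r_{\min}}}\Big\}.\tag{7b}$$

Together with Theorems 1 and 2, this one family locates the thresholds for exactness.

**Corollary 1.** *Let $m\to\infty$.*

*(i) Fix $B>1$. Then $p_B^*$ is exponentially small if $\limsup\kappa/m<\frac14\log B$, and $p_B^*=1$ if $\kappa>2Bm+1$. If $\kappa\to\infty$ and $\kappa=o(m)$, then*
$$p_B^*=\Big(\frac{(2e+o(1))\,\kappa}{m\log B}\Big)^m.$$

*(ii) Let $B\to1$, $\kappa\to\infty$ and $2\kappa/(m\log B)\to a_0\in(0,\infty)$. If $a_0<1/2$, then $\frac1m\log p_B^*\to-I(a_0)<0$. If $a_0>1/2$, then $p^*_B\to1$.*

*(iii) If $\kappa/m^{3/2}\to0$ then $p^*_{\mathcal S}\to0$, and if $\kappa/m^{3/2}\to\infty$ then $p^*_{\mathcal S}\to1$.*

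### 5.2. Achieving Near-Uniformity

The condition $\kappa=o(\sqrt m)$ in Theorem 3(b) has the right order.

**Theorem 5.** *For all $B>1$ and $\gamma>0$ there is a constant $C$ with the following property. If $m\ge C$ and $\kappa\ge C\sqrt m$, then some $l\in\mathcal F_{m,\kappa}$ satisfies*
$$\min_{\theta\in\mathcal P}\mu_r(l(\theta))\le\gamma\qquad\text{for every }r\in[1,B]^m.$$

*Proof Sketch.* A small fraction of the tasks makes a whole ball Pareto optimal. We assign a point on its boundary to each discretized preference. The remaining losses are built to take the requested values at these points.

For $\sqrt m\ll\kappa\ll m$, the front of this problem passes close to every ray of the box, yet it meets only an $e^{-\omega(m)}$ fraction of them. By Theorem 3(a), its Chebyshev solution is far from a typical ray. Minimizing the largest weighted loss and minimizing non-uniformity over $\mathcal P$ agree when an EPO solution exists, but here they give very different answers.

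## 6. Conclusion

For smooth, strongly convex losses, the preferences that a problem can meet are limited by its condition number, regardless of its size. For priorities of bounded spread, near-uniformity requires $\kappa$ of order $\sqrt m$ and exactness requires order $m$. Exactness for most of the simplex requires order $m^{3/2}$. Each order is attained by some problem. With many tasks of similar curvature, the case in which no EPO solution exists is therefore the typical one, and what an algorithm returns in that case matters.

Our results do not cover non-convex losses. For fixed $B$ we locate the threshold for exactness only between $\frac14m\log B$ and $2Bm+1$, and its leading constant remains open. The constant that our proof gives in Theorem 5 grows rapidly as $\gamma\to0$, and we do not know the correct dependence on the tolerance.

## Appendix A. Proofs

We use two standard results.

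- **The area formula** (Evans & Gariepy, 1992). A locally Lipschitz map $f$ from a subset of $\mathbb R^m$ to $\mathbb R^m$ sends null sets to null sets. On an open domain it is differentiable almost everywhere, and $\operatorname{vol}f(E)\le\int_E|\det\partial f|$ for measurable $E$. If $f$ is also injective, then $\int_E(h\circ f)\,|\det\partial f|=\int_{f(E)}h$ for continuous $h\ge0$.
- **The Fischer and Hadamard inequalities** (Horn & Johnson, 2013). If $A\succeq0$, then its complementary principal submatrices satisfy $\det A\le\det A_S\det A_{\bar S}$. In particular, $\det A\le\prod_jA_{jj}$.

### A.1. Proof of Theorem 1

Let $\phi(b)=b^Tl(\theta(b))$. On $\Omega=\{b\in\mathbb R_+^m\setminus\{0\}\mid\phi(b)>0\}$ define
$$w(b)=l(\theta(b))/\phi(b).$$
The losses have no common zero, so $\Omega$ contains the open orthant.

**Lemma 2.**

*(i) The map $w$ is locally Lipschitz, and every exact $r$ satisfies $r^{-1}=w(b)$ for some $b\in\Omega$.*

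*(ii) On the open orthant, $(b-b')^T(w(b)-w(b'))\le0$.*

*(iii) For almost every $b$, we have $-\partial w=M+ww^T$ with $M\succeq0$ and $M_{jj}\le2\kappa w_j/|b|$.*

*Proof.* Applying (2) at the point $\theta(b)$ gives
$$\|\theta(b')-\theta(b)\|\le\frac1{|b'|}\Big\|\sum_j(b'_j-b_j)\,g_j(\theta(b))\Big\|.\tag{8}$$
So $\theta(\cdot)$ is continuous, the gradients in (8) are locally bounded, and $\theta(\cdot)$ and $w$ are locally Lipschitz. If $r$ is exact, then $l(\theta(b))=\lambda r^{-1}$ for some $b$. Rescaling $b$ so that $\phi(b)=\lambda$ proves (i).

As a minimum of linear functions, $\phi$ is concave. Its supergradient $l(\theta(b))$ is continuous and is therefore its gradient. Thus $w=\nabla\log\phi$ is the gradient of a concave function, which proves (ii).

Wherever $\nabla\phi$ is differentiable, we get $-\partial w=M+ww^T$ with $M=-\nabla^2\phi/\phi\succeq0$. By (8) and (1),
$$\Big|\frac{\partial\,l_j(\theta(b))}{\partial b_j}\Big|\le\frac{\|g_j\|^2}{|b|}\le\frac{2\kappa l_j}{|b|},$$
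which proves (iii). ∎

**Lemma 3.** *Let $A=A_0+uu^T$ be an $m\times m$ matrix, where $A_0\succeq0$ has diagonal entries at most $c>0$. For every non-negative diagonal matrix $D$,*
$$\det A\cdot\prod_j(1+D_{jj})\le\big(1+m\|u\|^2/c\big)\det(c\,\mathrm{Id}+DA).$$

*Proof.* Put $K=1+m\|u\|^2/c$, and let $S$ be a set of $s\ge1$ indices. The adjugate of $(A_0)_S$ is positive semidefinite, and by Hadamard's inequality its trace is at most $sc^{s-1}$. Hence
$$\det A_S=\det(A_0)_S+u_S^T\operatorname{adj}\big((A_0)_S\big)u_S\le Kc^s.$$
The same bound holds for $S=\emptyset$. Fischer's inequality now gives $\det A\le Kc^{m-|S|}\det A_S$ for every $S$. Multiply this by $\det D_S$ and sum over $S$, using
$$\sum_S\det D_S=\prod_j(1+D_{jj}),\qquad\sum_Sc^{m-|S|}\det D_S\det A_S=\det(c\,\mathrm{Id}+DA).\qquad∎$$

*Proof of Theorem 1.* Put $x(b)=-\log w(b)$, and let $U$ be the open set of all $b>0$ with $w(b)\in(1/B,1)^m$. The boundary of the orthant is a null set. So by Lemma 2(i),
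$$p_B(l)\le\delta^{-m}\int_U|\det\partial x|\,db.\tag{9}$$

**Slicing.** Since $b^Tw(b)=1$, we have $1<|b|<B$ on $U$. Cut $U$ into slices
$$U_\sigma=\{b\in U\mid\sigma\le|b|<\sigma(1+1/m)\},$$
where $\sigma\in[1,B)$ runs over the powers of $1+1/m$. There are at most $1+2m\delta\le2mB$ slices. Fix one, and put $c=2\kappa/\sigma\ge2/B$.

Let $W=\operatorname{diag}(w)$. By Lemma 2(iii), almost everywhere on $U_\sigma$,
$$\partial x=W^{-1/2}AW^{1/2},\qquad A=W^{-1/2}MW^{-1/2}+\sqrt w\sqrt w^{\,T}.$$
The matrix $A$ satisfies the hypothesis of Lemma 3 with $\|u\|^2\le m$. The constant in that lemma is then at most $1+m^2B/2\le m^2B$.

**An injective map.** Fix $\tau>0$ and define $T:(0,\delta)\to(0,\infty)$ by
$$e^{-\tau T(\xi)}=\frac{1-e^{-\tau(\delta-\xi)}}{1-e^{-\tau\delta}}.$$
The function $T$ is smooth and strictly increasing. Differentiation gives
$$(1+T'(\xi))\,e^{-\tau T(\xi)}=\frac1{1-e^{-\tau\delta}}.\tag{10}$$

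Define $z:U\to\mathbb R^m_+$ by $z_j(b)=cb_j+T(x_j(b))$. Suppose that $z(b)=z(b')$. If $b_j>b_j'$, then $x_j(b)<x_j(b')$, and so $w_j(b)>w_j(b')$. The case $b_j<b_j'$ is symmetric. Every index with $b_j\ne b'_j$ thus contributes a positive term to $(b-b')^T(w(b)-w(b'))$. By Lemma 2(ii) there is no such index, so $z$ is injective.

**Integration.** Let $D=\operatorname{diag}(T'(x_j))$. Since $D$ commutes with $W$, Lemma 3 gives
$$\det\partial z=\det(c\,\mathrm{Id}+DA)\ge\frac{|\det\partial x|}{m^2B}\prod_j(1+T'(x_j)).$$
On $U_\sigma$ we also have $\sum_jz_j\le2\kappa(1+1/m)+\sum_jT(x_j)$. The area formula and (10) yield
$$\tau^{-m}\ge\int_{U_\sigma}e^{-\tau\sum_jz_j}\det\partial z\,db\ge\frac{e^{-2\kappa\tau(1+1/m)}}{m^2B\,(1-e^{-\tau\delta})^m}\int_{U_\sigma}|\det\partial x|\,db.$$

Sum over the slices, put $t=\tau\delta$, and use (9):
$$p_B(l)\le2m^3B^2\Big(e^{ta(1+1/m)}\,\frac{1-e^{-t}}t\Big)^m.$$
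Minimizing over $t$ gives the first bound in (5). The choice $t=1/a$ in the definition of $I$ shows that $I(a)\ge\log\frac1{ea}$ for all $a>0$. Together with $2(1+1/m)^m<6$, this gives the second bound. ∎

### A.2. Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* The quotient defining $t_j$ is never $0/0$, because the losses have no common zero. If $r_j<t_j$, then $r_jl_j(\theta^{-j})<\lambda^{-j}$. So $\theta^{-j}$ is the Chebyshev solution of all $m$ tasks, and task $j$ is not tight. By Claim 1, $r$ is not exact.

For the second statement, take $\beta$ from (3) and put
$$\Sigma=\sum_i\beta_ir_i,\qquad\alpha_j=\beta_jr_j/\Sigma,\qquad\varepsilon=\tfrac13\kappa^{-2/3}.$$
Both $\alpha$ and $\beta$ lie in $\mathcal S^m$. So all but at most $2/\varepsilon=6\kappa^{2/3}$ tasks satisfy $\alpha_j,\beta_j\le\varepsilon$. Fix such a task. Write $g=g_j(\theta^r)$ and $\Delta=\|\theta^{-j}-\theta^r\|$.

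The function $F=\sum_{i\ne j}\beta_ir_il_i$ is $(\Sigma/2)$-strongly convex, and
$$F(\theta^r)=(1-\beta_j)\lambda,\qquad\nabla F(\theta^r)=-\Sigma\alpha_jg,\qquad F(\theta^{-j})\le(1-\beta_j)\lambda^{-j}.$$
Since $\lambda^{-j}\le\lambda$, it follows that
$$0\le(1-\beta_j)(\lambda-\lambda^{-j})\le\Sigma\big(\alpha_j\|g\|\Delta-\Delta^2/4\big).\tag{11}$$

By (1), the right side of (11) is at most
$$\Sigma\alpha_j^2\|g\|^2=\alpha_j\beta_jr_j\|g\|^2\le2\kappa\varepsilon^2\lambda.$$
Hence $\lambda^{-j}\ge(1-4\kappa\varepsilon^2)\lambda\ge\lambda/2$.

Inequality (11) also gives $\Delta\le4\varepsilon\|g\|$. Using both parts of (1),
$$l_j(\theta^{-j})\le(1+4\kappa\varepsilon)^2\,l_j(\theta^r)\le\tfrac{49}9\kappa^{2/3}\lambda/r_j.$$
Therefore $t_j\ge9r_j/(98\kappa^{2/3})\ge r_j/(11\kappa^{2/3})$. ∎

*Proof of Theorem 2.* Exactness is invariant under scaling of $r$, so we may take the $r_j$ to be independent standard exponentials. By memorylessness, such a vector can be generated as follows. Draw independently an exponential $\xi$ of mean $1/m$, standard exponentials $E_1,\dots,E_m$, and a uniform index $J$. Put $\tilde r_j=\xi+E_j$. Obtain $r$ from $\tilde r$ by replacing coordinate $J$ with $\xi$.

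The entry priority $t_J$ is the same for $r$ and $\tilde r$, and $J$ is independent of $\tilde r$. By Lemma 1 applied to $\tilde r$, we have $t_J\ge E_J/(11\kappa^{2/3})$ except with probability at most $6\kappa^{2/3}/m$. When this inequality holds, exactness of $r$ requires $E_J\le11\kappa^{2/3}\xi$. That event has probability at most $11\kappa^{2/3}\,\mathbb E\xi=11\kappa^{2/3}/m$. ∎

### A.3. Proof of Theorem 3

**Lemma 4.** *Fix $B$ and $\gamma$, let $r$ follow the box model, and let $\varepsilon=\varepsilon_m\to0$. Let $\mathcal Y$ be a family of at most $e^{\varepsilon m}$ random vectors in $\mathbb R_+^m\setminus\{0\}$, each a function of a fixed set of at most $\varepsilon m$ coordinates of $r$. With probability $1-e^{-\Omega(m)}$, every nonzero $l\in\mathbb R^m_+$ such that*
$$\|\sqrt l-y\|\le\varepsilon\|\sqrt l\|\quad\text{for some }y\in\mathcal Y$$
*satisfies $\mu_r(l)\ge\mu_B-\gamma$.*

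*Proof.* We may assume $1/m\le\varepsilon\le1$. Let $\psi(v)=v\log v-(1+\mu_B)(v-1)$. For every $c\ge0$,
$$\mathbb E\,\psi(cX)=\mu_B+(c\log c-c+1)\ge\mu_B.\tag{12}$$
Choose $K$ so that $\psi$ is increasing and at least $\mu_B$ on $[K/B,\infty)$. For $s\in[1,B]$ and $q\ge0$, put
$$h(s,q)=\psi(\min\{sq^2,K\})\le\psi(sq^2).$$
The function $h$ is bounded and Lipschitz in $q$, with constants depending only on $B$. Moreover $\mathbb E\,h(r_1,q)\ge\mu_B$ for every $q$. This follows from (12) if $Bq^2\le K$, and from the choice of $K$ otherwise.

Consider the $e^{o(m)}$ vectors
$$q'=i\,\varepsilon\sqrt m\;y/\|y\|,\qquad y\in\mathcal Y,\quad i\in\{0,1,\dots,2m\}.$$
For each of them, condition on the coordinates of $r$ on which it depends. For the other coordinates, the terms $h(r_j,q'_j)$ are then independent and bounded, with means at least $\mu_B$. By Hoeffding's inequality and a union bound, with probability $1-e^{-\Omega(m)}$,
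$$\frac1m\sum_jh(r_j,q'_j)\ge\mu_B-\gamma/2\qquad\text{for all }q'.$$

Now take $l$ and $y$ as in the statement. Put $Z=\frac1m\sum_ir_il_i$ and $q=\sqrt{l/Z}$. Since all $r_i\ge1$, we have $\|q\|\le\sqrt m$. So $y/\sqrt Z$ lies within $\varepsilon\sqrt m$ of $q$, and rounding its norm gives some $q'$ with $\|q-q'\|\le2\varepsilon\sqrt m$.

The numbers $m\hat l_j=r_jq_j^2$ have average $1$. Therefore
$$\mu_r(l)=\frac1m\sum_j\psi(r_jq_j^2)\ge\frac1m\sum_jh(r_j,q_j)\ge\frac1m\sum_jh(r_j,q_j')-O(\varepsilon),$$
which is at least $\mu_B-\gamma$ for large $m$. ∎

*Proof of Theorem 3(a).* Suppose that $J^*=S$. Then the tasks in $S$ have Chebyshev value $\lambda>0$, so they have no common zero, and $r_S$ is exact for them. Apply (5) to each such set of size $s\ge2$, and use $\binom ms\le(em/s)^s$:
$$\Pr(|J^*|=s)\le6s^3B^2\Big(\frac{2e^2\kappa m}{s^2\delta}\Big)^s.$$
For $s>s_0=6\sqrt{\kappa m/\delta}$, this is at most $6s^3B^22^{-s}$. Since $s_0\to\infty$, we get $\Pr(|J^*|>s_0)\to0$.

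For each nonempty $S$ with $|S|\le s_0$, let $y_S$ be the vector $\sqrt l$ evaluated at the Chebyshev solution of the tasks in $S$. It depends only on $r_S$. Since $s_0=o(m)$, there are $e^{o(m)}$ such vectors. When $|J^*|\le s_0$, the vector $\sqrt{l(\theta^r)}=y_{J^*}$ is one of them, and Lemma 4 applies. ∎

*Proof of Theorem 3(b).* Choose an integer $N\ge16$ with $\kappa\sqrt m=o(N)$ and $N=o(m)$. Let $\theta=\theta(\beta)$ be any Pareto optimal point, with $\beta\in\mathcal S^m$, and evaluate $l$ and $g_j$ at $\theta$.

Round each $N\beta_j$ independently to an adjacent integer $b_j$ with mean $N\beta_j$. Then $\operatorname{Var}b_j\le\min\{1/4,N\beta_j\}$. By Chebyshev's inequality, $|b|\in[N/2,3N/2]$ with probability at least $3/4$. Since $\sum_j\beta_jg_j=0$, inequality (1) gives
$$\mathbb E\Big\|\sum_jb_jg_j\Big\|^2\le\frac14\sum_j\|g_j\|^2\le\frac\kappa2\|\sqrt l\|^2.$$
By Markov's inequality, some outcome has both $|b|\in[N/2,3N/2]$ and $\|\sum_jb_jg_j\|\le\sqrt\kappa\,\|\sqrt l\|$. For this outcome, (2) and (1) give
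$$\big\|\sqrt{l(\theta(b))}-\sqrt l\big\|\le\frac{\kappa\sqrt{2m}}N\,\|\sqrt l\|=o(1)\,\|\sqrt l\|.$$

There are at most $\binom{m+2N}{2N}=e^{o(m)}$ nonzero integer vectors $b\ge0$ with $|b|\le2N$. Apply Lemma 4 to the corresponding deterministic vectors $\sqrt{l(\theta(b))}$. ∎

### A.4. Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* Put $k=\kappa-1$. By (3), $\theta^r=\theta(\alpha)$ for some $\alpha\in\mathcal S^m$ supported on $J^*$. Let $u_j=1/(1+k\alpha_j)\in(0,1]$, so that
$$\sum_j(1/u_j-1)=k.\tag{13}$$

Stationarity of $\alpha^Tl$ on the hyperplane says that $(1-\theta_j)(1+k\alpha_j)$ does not depend on $j$. Hence $1-\theta_j=u_j/\bar u$, where $\bar u$ is the average of the $u_j$. Substitution in (6) gives
$$l_j=\frac k{2\bar u^2}(v+u_j^2),\qquad v=\frac1k\sum_i(u_i-\bar u)^2.$$

Suppose that $r$ is not exact. A task that is not tight has $u_j=1$, so it has the largest loss $l_{\max}$. It follows that $t=\lambda/l_{\max}>r_{\min}$. Considering tight and non-tight tasks separately, we obtain
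$$\rho_j:=\frac{l_j}{l_{\max}}=\frac{v+u_j^2}{v+1}=\min\Big\{1,\frac t{r_j}\Big\}\ge\frac{r_{\min}}{r_j}.\tag{14}$$

**Case (7a).** Put $y_j=\log(r_j/r_{\min})$ and $y=\max_jy_j$. Condition (7a) implies $y<1/5$. By (13),
$$kv\le\sum_j(1-u_j)^2\le k\max_j(1-u_j),$$
so $v\le\max_j(1-u_j)\le1$. By (14),
$$1-u_j\le1-u_j^2=(1-\rho_j)(1+v)\le y_j(1+v).$$
Thus $1-u_j\le2y$ for all $j$, and so $v\le2y$. Consequently
$$\frac1{u_j}-1=\frac{1-u_j^2}{u_j(1+u_j)}\le\frac{y_j(1+2y)}{2(1-2y)(1-y)}\le\frac{y_j}{2(1-5y)}.$$
Summing over $j$ and using (13) contradicts (7a).

**Case (7b).** By (14), $u_j^2=\rho_j-(1-\rho_j)v\le t/r_j$. Hence $kv\le\sum_ju_j^2\le t\sum_j1/r_j$, and (7b) gives $v\le t/(2r_{\max})$.

If $\rho_j<1$, then $\rho_j=t/r_j\ge2v$, so $u_j^2\ge\rho_j/2$. If $\rho_j=1$, then $u_j=1$. In both cases $1/u_j\le\sqrt{2r_j/r_{\min}}$. Summing over $j$ and using (13) contradicts (7b). ∎

*Proof of Corollary 1.* All the upper bounds follow from Theorems 1 and 2 and the continuity of $I$. For the lower bounds we use problem (6).

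Let $0<\delta'\le\delta$. By (7a), a preference with $\log r\in[0,\delta']^m$ is exact whenever $\sum_j\log r_j<2(\kappa-1)(1-5\delta')$. Therefore
$$p_B^*\ge\Big(\frac{\delta'}\delta\Big)^m\Pr\Big(\sum_jU_j<\frac{2(\kappa-1)(1-5\delta')}{\delta'}\Big).\tag{15}$$

(i) If $\kappa>2Bm+1$, every $r\in[1,B]^m$ satisfies (7b).

Now let $\kappa\to\infty$ with $\kappa=o(m)$. Fix $\zeta>0$ and take $\delta'=2\kappa/(\zeta m)$, which tends to $0$. By (15) and (4),
$$(p_B^*)^{1/m}\ge(1-o(1))\,\frac{2\kappa}{m\delta}\cdot\frac{e^{-I(\zeta)}}\zeta.$$
It remains to show that $I(\zeta)\le\log\frac1{e\zeta}+o(1)$ as $\zeta\to0$. For $t\ge\zeta^{-1/2}$, the expression defining $I(\zeta)$ is at most $\log\frac1{e\zeta}-\log(1-e^{-\zeta^{-1/2}})$. For smaller $t$ it is at most $\log(1+t)\le\log(1+\zeta^{-1/2})$, which is below $\log\frac1{e\zeta}$ for small $\zeta$.

(ii) Take $\delta'=\delta$ in (15). Apply (4) if $a_0<1/2$, and the law of large numbers if $a_0>1/2$.

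(iii) For independent standard exponentials, the following bounds hold in probability:
$$r_{\max}=O(\log m),\quad1/r_{\min}=O(m),\quad\sum_j\sqrt{r_j}=O(m),\quad\sum_j1/r_j=O(m\log m).$$
The last one follows from Markov's inequality after restricting to the event $r_{\min}\ge m^{-2}$. The right side of (7b) is thus $O(m^{3/2})$ in probability. ∎

### A.5. Proof of Theorem 5

Fix a small $\varepsilon\in(0,1/4)$, and let $m$ be large in terms of $B$ and $\varepsilon$. We work in $\mathbb R^d$ with $d=\lfloor\varepsilon m\rfloor$, and put $k=\sqrt d$.

**Steering tasks.** The first $2d+1\le3\varepsilon m$ losses are
$$l_0(\theta)=\tfrac12\|\theta\|^2+k,\qquad l_{i,\pm}(\theta)=\tfrac12\|\theta\|^2+\tfrac k2(1\mp\theta_i)^2,\quad i\in[d].$$
Let $\|\theta\|\le1/2$. Give the task $(i,\operatorname{sign}\theta_i)$ the weight $|\theta_i|/(k(1-|\theta_i|))$. These weights sum to at most $2\|\theta\|_1/k\le1$. Give the remaining weight to $l_0$. The weighted gradient then vanishes at $\theta$. So $\theta$ is Pareto optimal, whatever the other losses are. At such a point every steering loss lies in $[k/8,2k]$.

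**A code.** Let $R$ be the set of powers of $1+\varepsilon$ in $[1,B]$, and put $\eta=\frac12|R|^{-2/\varepsilon}$. Consider the ball of radius $1/2$ in $\mathbb R^{d-1}$. By comparing volumes, a maximal $\eta$-separated subset of this ball has at least $(2\eta)^{-(d-1)}\ge|R|^m$ points. Lifting these points to a hemisphere does not decrease their distances. We obtain points $\theta^\pi\in\mathbb R^d$, indexed by $\pi\in R^m$, with
$$\|\theta^\pi\|=\tfrac12,\qquad2\langle\theta^\pi,\theta^{\pi'}\rangle\le\tfrac12-\eta^2\quad\text{for }\pi\ne\pi'.$$

**Remaining tasks.** For each remaining index $j$, define
$$K_j=\big\{\theta\;\big|\;2\langle\theta^\pi,\theta\rangle\le\tfrac12-\eta^2/\sqrt{\pi_j}\ \text{ for all }\pi\in R^m\big\},$$
$$l_j(\theta)=\tfrac12\|\theta\|^2+k\eta^{-4}\operatorname{dist}(\theta,K_j)^2.$$
The set $K_j$ is closed and convex, and it contains $0$. Half the squared distance to such a set is convex and has a $1$-Lipschitz gradient. Also $l_0>0$ everywhere. So the problem belongs to $\mathcal F_{m,\kappa}$ for every $\kappa\ge1+2\sqrt d\,\eta^{-4}$.

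The point $\theta^\pi$ violates only its own constraint in $K_j$, and its distance from that half-space is $\eta^2/\sqrt{\pi_j}$. Its projection onto the half-space lies on the segment $[0,\theta^\pi]$, and therefore satisfies all the other constraints. Hence
$$l_j(\theta^\pi)=\tfrac18+k/\pi_j.$$

**Non-uniformity.** Given $r\in[1,B]^m$, choose $\pi\in R^m$ with $\pi_j\le r_j\le(1+\varepsilon)\pi_j$ for all $j$. Evaluate the ratios $r_jl_j/k$ at the Pareto optimal point $\theta^\pi$. For the steering tasks, which are at most $3\varepsilon m$ in number, they lie in $[1/8,2B]$. For all other tasks they lie in $[1,1+2\varepsilon]$, provided $k\ge B/(8\varepsilon)$.

The average of these ratios is therefore $1+O_B(\varepsilon)$. It follows that $m\hat l_j=O_B(1)$ for the steering tasks and $m\hat l_j=1+O_B(\varepsilon)$ for the others. Thus
$$\mu_r(l(\theta^\pi))=\frac1m\sum_j(m\hat l_j)\log(m\hat l_j)=O_B(\varepsilon).$$
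Choosing $\varepsilon$ small in terms of $B$ and $\gamma$ completes the proof. ∎
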